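# Capacitated Order Planning with a Value at Risk Constraint Is NP-Hard to Approximate under Independent Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper proves lower bounds for the multi-period inventory model in which all orders are fixed in advance and the Value at Risk (VaR) of the total cost is constrained. The bounds hold for one product with a constant order capacity, unit holding and backorder costs, and independent, nonstationary demands taking at most two values each. For every fixed $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish whether some plan meets a cost budget with probability at least $1-\varepsilon$ or every plan meets it with probability at most $1/2+\varepsilon$, even when the data are written in unary. Without any complexity assumption, we construct $T$-period instances in which every set lying between the feasible regions at these two confidence levels needs $2^{\Omega(T^{1/3})}$ convex pieces. For confidence levels above $1/2$, a sampling method gives a randomized approximation scheme when both the budget and the confidence level are relaxed. No deterministic fully polynomial scheme of this kind exists unless P = NP.

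**Keywords:** Inventory control; Value at Risk constraints; Independent demands; Hardness of approximation; Sample average approximation

## 1 Introduction

A retailer with a distant supplier often has to commit to the orders of a whole season before seeing any demand. Such a retailer may require that the total cost of the season stay within a budget with a prescribed probability. This is a constraint on the VaR of the cost. In this paper, we ask how nearly an efficient method can meet this constraint when the costs are linear and the demands are known and independent.

We first review the related inventory models. Plans fixed in advance form the static uncertainty strategy of Bookbinder and Tan [5]. Lejeune and Ruszczyński [13] and Gicquel and Cheng [9] study them under joint constraints on the probability of a stockout. Zhang, Xu and Wu [22] constrain the risk of the total cost instead, using either VaR or the Conditional Value at Risk (CVaR) of Rockafellar and Uryasev [20]. They solve the convex CVaR model by sample average approximation. They also rewrite the VaR model in terms of efficient demand trajectories, describe the result as a convex problem, and close by asking for an effective dynamic programming treatment of risk constrained inventory control. Their VaR model is the subject of this paper.

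Chance constraints are known to be hard when the distribution is an arbitrary list of scenarios. See Benati and Rizzi [4], Luedtke, Ahmed and Nemhauser [15], and Qiu, Ahmed, Dey and Wolsey [18]. Amaldi and Kann [1] prove inapproximability for the underlying maximum feasible subsystem problem. Guruswami and Raghavendra [10] and Feldman, Gopalan, Khot and Ponnuswami [8] obtain a gap of $1-\varepsilon$ against $1/2+\varepsilon$ for agreement with a halfspace. These reductions store the combinatorial problem in the dependence between the random coefficients. Likewise, the lower bounds for unobservable Markov decision processes [16] use freely chosen transition rules. Neither resource is available in an inventory with independent demands.

The known results under independence are more favorable. Exact computation is #P-hard, as shown by Kleinberg, Rabani and Tardos [12] for overflow probabilities and by Halman et al. [11] for adaptive single-item inventory control. These results depend on numbers written in binary, and the problem of [11] has a fully polynomial approximation scheme. Li and Yuan [14] give approximation schemes for chance constrained sums of independent variables when the budget is relaxed. Daskalakis et al. [6] and De [7] keep the budget exact for linear costs and several classes of independent variables. Finally, if the demands have a log-concave joint density, the feasible region of the VaR model is convex by Prékopa's theorem [17].

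Our main contribution is to show that independence alone does not make the VaR model approximable. We use a constant order capacity, unit holding and backorder costs, and independent two-point demands with polynomially bounded integer values. In this setting it is NP-hard to reach 51% confidence even when 99% is attainable (Theorem 4.1 and Corollary 4.1). Thus the gap of [8, 10] survives the restriction to a product distribution and a single inventory balance equation. We know of no earlier constant-gap lower bound for this model with independent demands. The same construction shows unconditionally that the feasible region is far from every small union of convex sets (Theorem 4.2). In both results the demands are not identically distributed. A standard margin argument then shows that the hardness disappears if a fixed percentage is added to the budget and a small loss of confidence is accepted (Proposition 5.1).

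Section 2 states the model. Section 3 embeds a system of linear equations in an inventory problem. Section 4 derives the lower bounds. Section 5 gives the approximation scheme, and Section 6 concludes.

## 2 The multi-period model

### 2.1 A minimal cost model with a VaR constraint

There are $T$ periods and an initial stock $y_0\ge0$. Before the first period, the retailer chooses a plan $\mathbf u\in\mathcal U:=[0,\bar u]^T$. The demand in period $t$ is $\xi_t\ge 0$, and unmet demand is backordered. The inventory levels and the total cost are

$$y_t=y_{t-1}+u_t-\xi_t,\qquad J(\mathbf u,\xi)=\sum_{t=1}^T|y_t|.$$

Let $\Gamma(\mathbf u,\gamma):=P(J(\mathbf u,\xi)\le\gamma)$. For a budget $\gamma$ and a confidence level $\beta$, the problem is

$$\min_{\mathbf u\in\mathcal U}\ E[J(\mathbf u,\xi)]\qquad\text{s.t.}\quad\Gamma(\mathbf u,\gamma)\ge\beta. \tag{2.1}$$

This is model (3.16) of [22] with no ordering cost and with unit holding and backorder costs. Lower bounds for (2.1) therefore apply to that model.

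**Definition 2.1** *An instance is* simple *if $y_0$, $\bar u$ and $\gamma\geq1$ are integers, and the demands are independent, each taking at most two nonnegative integer values with rational probabilities. Its* size *is the length of its description when all integers, including numerators and denominators, are written in unary.*

### 2.2 Some tractable variants

The following elementary facts help to locate the difficulty. Write $U_t=y_0+u_1+\dots+u_t$ and $D_t=\xi_1+\dots+\xi_t$, so that $J=\|U-D\|_1$.

**Proposition 2.1** *For simple instances the following hold.*

*(i) If the entries of $\mathbf u$ are multiples of $1/g$ for a positive integer $g$, then $\Gamma(\mathbf u,\gamma)$ can be computed exactly in time polynomial in the size and $g$.*

*(ii) For $\beta=0$ and for $\beta=1$, problem (2.1) is a linear program of polynomial size.*

*(iii) If integer orders may depend on past demands, the largest probability of meeting the budget can be computed in polynomial time.*

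**Proof.** In (i) and (iii), the pair consisting of the inventory level and the accumulated cost takes polynomially many values. A forward recursion gives (i), and a backward recursion gives (iii).

For (ii), each $D_t$ takes polynomially many values, so $E[J]$ is an explicit sum of polynomially many absolute values with nonnegative weights. For $\beta=1$, introduce a variable $V_t(d)$ for every attainable value $d$ of $D_t$. Require $V_T(d)\ge|U_T-d|$ and $V_1(d)\le\gamma$. For $t<T$, also require $V_t(d)\ge|U_t-d|+V_{t+1}(d+a)$ for each value $a$ of $\xi_{t+1}$. These inequalities are solvable exactly when $J\le\gamma$ on every demand path. ■

## 3 Embedding linear equations in an inventory problem

Throughout this section we fix an integer $H\ge2$ and affine functions

$$r_i(x)=\sum_{j=1}^n a_{ij}x_j+b_i,\qquad i=1,\dots,m,$$

whose coefficients are integers bounded in absolute value by an integer $A\ge1$. Let $I=\{\pm1,\dots,\pm m\}$, and set $a_{-i,j}=-a_{ij}$, $b_{-i}=-b_i$ and $r_{-i}=-r_i$. Define

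$$R_i(x):=r_i(x)+4Ai\sum_{j=1}^nx_j,\qquad i\in I. \tag{3.2}$$

Then $R_{-i}=-R_i$.

The idea is that a rare demand shock of size proportional to $i$ tests the inequality $R_i(x)\le0$, where $x$ is encoded in the plan. The capacity groups the periods into cycles, each of which carries one variable. A shock raises the cost of these cycles by a large constant plus a multiple of $R_i(x)$. We time the shock so that it first saves exactly this constant in holding or backorder cost. Since independent shocks can occur together, we repeat the construction on several scales, and the largest shock decides the outcome.

### 3.1 Convex functions with prescribed pieces

**Lemma 3.1** *One can construct, in time polynomial in $n$, $m$ and $A$, multisets $P_1,\dots,P_n$ of integers in $[-16m,16m]$ with the following properties. Put $\varphi_j(z)=\sum_{p\in P_j}(|z-p|-|p|)$.*

*(i) $6Am\le|P_j|\le10Am$. Half of the elements of $P_j$ are at most $-2$ and half are at least $2$. In particular, $\varphi_j=0$ on $[-2,2]$.*

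*(ii) For all $i\in I$ and $x\in\mathbb R^n$,*

$$\sum_{j=1}^n\varphi_j(x_j+16i)\ \ge\ 64nAi^2+2R_i(x)-2, \tag{3.3}$$

*with equality when $x\in[-1,1]^n$.*

**Proof.** Put $a_{0j}=0$. Let $c_{i1}=b_i-1$ for $i\in I$, and let all other $c_{ij}$ be zero, so that $|c_{ij}|\le2A$. For $-m\le i\le m$ define

$$\ell_{ij}(z)=(4Ai+a_{ij})(z-16i)+32Ai^2+c_{ij}.$$

If $d=i-i'\ne0$ and $|h|\le2$, then

$$\begin{aligned}
\ell_{ij}(16i+h)-\ell_{i'j}(16i+h)&=32Ad^2-16a_{i'j}d+(4Ad+a_{ij}-a_{i'j})h+c_{ij}-c_{i'j}\\
&\ge 32A|d|-16A|d|-(8A|d|+4A)-4A\ \ge\ 0.
\end{aligned}$$

Let $\psi_j$ equal $\max_i\ell_{ij}$ at the integers and be linear between consecutive integers. Then $\psi_j$ is convex and has integer slopes. Moreover, $\psi_j\ge\ell_{ij}$ everywhere, with equality on $[16i-2,16i+2]$. In particular, $\psi_j=0$ on $[-2,2]$.

The slope of $\ell_{ij}$ increases with $i$. Hence $\psi_j$ has slope $4Am+a_{mj}$ to the right of $16m$, and the opposite slope to the left of $-16m$.

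Let $P_j$ contain each integer with multiplicity equal to the increase in the slope of $\psi_j$ there. There are $4Am+a_{mj}$ elements on each side of zero, which gives (i). The functions $\varphi_j$ and $2\psi_j$ have the same changes of slope, the same slope at $+\infty$ and the same value at zero. They are therefore equal. Summing $\varphi_j(x_j+16i)\ge2\ell_{ij}(x_j+16i)$ over $j$ gives (ii). ■

### 3.2 The instance

We use the parameters

$$S=\sum_j|P_j|,\quad K=H^2,\quad Q=KS,\quad T=4Q,\quad B=64m^2,\quad\rho=2BT^2,\quad Y=B\rho^K.$$

The initial stock is $y_0=Y$ and the capacity is $\bar u=6Y$.

We first specify reference orders $u_t^\circ$ and reference inventory levels $y_t^\circ$, with $y_0^\circ=Y$.

- In periods $1,\dots,Q$, set $u_t^\circ=0$ and $y_t^\circ=Y$.
- The remaining periods are divided into consecutive groups called *cycles*. In the first period of each cycle $u_t^\circ=3Y$. In its other periods $u_t^\circ=\bar u$.
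- The first cycle consists of periods $Q+1,\dots,3Q$. It has $y_t^\circ=Y$ in its first half and $y_t^\circ=-Y$ in its second half.
- The last $Q$ periods contain one cycle $C_{kj}$ for each *level* $k\in\{1,\dots,K\}$ and each $j\in\{1,\dots,n\}$. This cycle has $|P_j|$ periods. Its reference inventory levels are $-\rho^kp$, where $p$ runs through $P_j$ in increasing order.

Thus $|y_t^\circ|\le Y$ for all $t$. In every cycle, $y_t^\circ$ is positive in the first half and negative in the second. Define the reference demands and the budget by

$$d_t=u_t^\circ+y_{t-1}^\circ-y_t^\circ,\qquad\gamma=\sum_{t=1}^T|y_t^\circ|.$$

We have $d_t=0$ for $t\le Q$ and $Y\le d_t\le8Y$ for $t>Q$.

Next we introduce a *shock* $(k,i)$ for every level $k$ and every $i\in I$. Put

$$\lambda_{ki}=(k-1)S+4nA|i|,\qquad t_{ki}=\begin{cases}Q+1-\lambda_{ki},&i<0,\\ 3Q+1-\lambda_{ki},&i>0.\end{cases}$$

Since $4nAm<S$, we have $1\le\lambda_{ki}\le Q$, and the periods $t_{ki}$ are distinct. The shocks occur independently, each with probability $p_0=1/(2mH)$. If shock $(k,i)$ occurs, the demand in period $t_{ki}$ is $d_{t_{ki}}-16i\rho^k$. In all other cases the demand in period $t$ is $d_t$.

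The demands are independent nonnegative integers with at most two values each. Hence the instance is simple. For fixed $H$, its size is polynomial in $n$, $m$ and $A$. The total magnitude of the shocks of levels at most $k$ is

$$\sum_{k'\le k}\sum_{i\in I}16|i|\rho^{k'}\le B\rho^k. \tag{3.4}$$

Let $\mathcal E_{ki}$ be the event that shock $(k,i)$ occurs and no other shock of level at least $k$ occurs. These events are disjoint.

**Lemma 3.2** *There are numbers $\kappa_k\le1/H$ with $\sum_k\kappa_k\ge1-2/H$ such that $P(\mathcal E_{ki})=\kappa_k/(2m)$ for all $i\in I$.*

**Proof.** By symmetry, $P(\mathcal E_{ki})$ does not depend on $i$, and it is at most $p_0$. The probability of no shock is $(1-p_0)^{2mK}\le e^{-H}\le1/H$. Given that $k$ is the highest level with a shock, the probability that this level has exactly one shock is

$$\frac{2mp_0(1-p_0)^{2m-1}}{1-(1-p_0)^{2m}}\ge(1-p_0)^{2m-1}\ge1-\frac1H.$$

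Hence $\sum_k\kappa_k\ge(1-1/H)^2\ge1-2/H$. ■

### 3.3 The cost of an arbitrary plan

For $\mathbf u\in\mathcal U$, define

$$s_t=\sum_{t'\le t}(u_{t'}-u_{t'}^\circ),\qquad w_t=\sum_{t'\le t}(d_{t'}-\xi_{t'}),\qquad\Delta=J(\mathbf u,d)-\gamma.$$

Then $y_t=y_t^\circ+s_t+w_t$. Orders are nonnegative, so $s_t\ge0$ for $t\le Q$. Orders are at most $\bar u$, so $s_t$ is nonincreasing within each cycle. Define $x^k\in\mathbb R^n$ by letting $\rho^kx_j^k$ be the value of $s_t$ in the first period of $C_{kj}$.

Conversely, for $x\in[-1,1]^n$, let $\mathbf u(x)$ be the plan with $s_t=0$ for $t\le3Q$ and $s_t=\rho^kx_j$ throughout $C_{kj}$. It differs from the reference plan only in the first periods of cycles, and there by at most $2\rho^K\le Y$. Hence $\mathbf u(x)\in\mathcal U$. The map $x\mapsto\mathbf u(x)$ is affine and takes integer vectors to integer plans.

**Lemma 3.3** *On the event $\mathcal E_{ki}$, every plan $\mathbf u\in\mathcal U$ satisfies*

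$$J(\mathbf u,\xi)-\gamma\ \ge\ \rho^k\big(2R_i(x^k)-4\big)-T\Delta. \tag{3.5}$$

*For $x\in[-1,1]^n$, the plan $\mathbf u(x)$ has $\Delta=0$ and $x^k=x$, and on $\mathcal E_{ki}$ it satisfies*

$$J(\mathbf u(x),\xi)-\gamma\ \le\ 2\rho^kR_i(x). \tag{3.6}$$

**Proof.** Let $z_t$ be nonincreasing on a cycle $C$. Pairing each period of the first half with its mirror image in the second half gives

$$\sum_{t\in C}\big(|y_t^\circ+z_t|-|y_t^\circ|\big)\ \ge\ \sum_{t\in C}\operatorname{sign}(y_t^\circ)z_t\ \ge\ z_{\rm first}-z_{\rm last}\ \ge\ 0. \tag{3.7}$$

Take $z=s$. It follows that $\Delta$ is a sum of nonnegative contributions, one from the first $Q$ periods and one from each cycle. It also follows that $s_t$ varies by at most $\Delta$ within any cycle.

For a constant $z$, the left side of (3.7) on $C_{kj}$ equals $\rho^k\varphi_j(z/\rho^k)$. Lemma 3.1(i) therefore gives $\Delta=0$ for $\mathbf u(x)$.

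Suppose first that $(k,i)$ is the only shock that occurs, and put $\omega=16i\rho^k$. Then $w_t=\omega$ for $t\ge t_{ki}$ and $w_t=0$ before. We split

$$J-\gamma=\sum_t\big(|y_t^\circ+s_t+w_t|-|y_t^\circ|\big)$$

into four parts.

*The first $3Q$ periods.* Their contribution is at least $\sum_{t\le3Q}\operatorname{sign}(y_t^\circ)(s_t+w_t)$. The terms in $s_t$ have a nonnegative sum, by (3.7) and because $s_t\geq0$ for $t\le Q$. If $i<0$, the shock affects $\lambda_{ki}$ of the first $Q$ periods, and its terms cancel over the first cycle. If $i>0$, it affects only the last $\lambda_{ki}$ periods of the first cycle, where $y_t^\circ<0$. In both cases the terms in $w_t$ sum to $-\lambda_{ki}|\omega|$. The contribution is thus at least $-\lambda_{ki}|\omega|$. Equality holds for $\mathbf u(x)$, because $|\omega|\le Y$.

*Levels $k'>k$.* Their contribution is nonnegative, by (3.7) with $z_t=s_t+\omega$. For $\mathbf u(x)$ it is zero, because $|x_j+\omega/\rho^{k'}|\le1+16m/\rho\le2$.

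*Level $k$.* Replacing $s_t$ by its first value in each cycle changes the contribution by at most $S\Delta$. By (3.3), the contribution is at least

$$\rho^k\big(64nAi^2+2R_i(x^k)-2\big)-S\Delta.$$

Equality holds for $\mathbf u(x)$.

*Levels below $k$.* There are $(k-1)S$ such periods. The term of each differs from $|\omega|$ by at most $|y_t^\circ+s_t|+|y_t^\circ|$. Summed over these periods, the errors are at most

$$2\sum|y_t^\circ|+\Delta\ \le\ 32Qm\rho^{k-1}+\Delta\ \le\ \rho^k+\Delta.$$

The leading terms of the four parts cancel, since the definition of $\lambda_{ki}$ gives

$$-\lambda_{ki}|\omega|+64nAi^2\rho^k+(k-1)S|\omega|=0.$$

For a single shock we have therefore shown that $J-\gamma\ge\rho^k(2R_i(x^k)-3)-(S+1)\Delta$ for every plan, and that $J-\gamma\le\rho^k(2R_i(x)-1)$ for $\mathbf u(x)$.

On $\mathcal E_{ki}$, any further shocks have level below $k$. By (3.4), they change $J$ by at most $TB\rho^{k-1}\le\rho^k$. Since $S+1\le T$, both (3.5) and (3.6) follow. ■

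Let $f(x)$ be the fraction of $i\in\{1,\dots,m\}$ with $R_i(x)=0$, and let $g(x)$ be the fraction with $|R_i(x)|\le3$.

**Proposition 3.1** *For the instance of Section 3.2 and every $x\in[-1,1]^n$,*

$$f(x)-\frac2H\ \le\ \Gamma(\mathbf u(x),\gamma)\ \le\ \frac{1+g(x)}2+\frac2H. \tag{3.8}$$

*For every $\mathbf u\in\mathcal U$,*

$$\Gamma(\mathbf u,\gamma+1)\ \le\ \frac12\Big(1+\max_{x\in\mathbb R^n}g(x)\Big)+\frac3H. \tag{3.9}$$

**Proof.** If $R_i(x)=0$, then by (3.6) the plan $\mathbf u(x)$ meets the budget on $\mathcal E_{ki}$ and $\mathcal E_{k,-i}$ for all $k$. Lemma 3.2 gives the lower bound in (3.8).

Now fix a plan $\mathbf u$ and a level $k$. There are three cases.

(a) Suppose $T\Delta\le\rho^k$. By (3.5), the inequality $J\le\gamma+1$ can hold on $\mathcal E_{ki}$ only if $R_i(x^k)\le3$. Both $i$ and $-i$ satisfy this only if $|R_i(x^k)|\le3$. Hence level $k$ contributes at most $\kappa_k(1+g(x^k))/2$ to $\Gamma(\mathbf u,\gamma+1)$.

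(b) Suppose $T\Delta>\rho^{k+1}$, that is, $\Delta>2TB\rho^k$. By (3.4), on each $\mathcal E_{ki}$ we have $J\ge\gamma+\Delta-TB\rho^k>\gamma+1$. Level $k$ contributes nothing.

(c) Otherwise $\rho^k<T\Delta\le\rho^{k+1}$. This holds for at most one level, which contributes at most $1/H$.

The outcomes outside all the events $\mathcal E_{ki}$ have probability at most $2/H$. Summing proves (3.9). For $\mathbf u(x)$, every level is in case (a) with $x^k=x$. This gives the upper bound in (3.8). ■

## 4 The lower bounds

### 4.1 A hard family of equations

We use the following consequence of the PCP theorem and the parallel repetition theorem. Write $[q]=\{1,\dots,q\}$.

**Lemma 4.1** *(Label Cover, [2, 19]) For every $\eta>0$ there is an integer $q$ for which the following problem is NP-hard. The input is a bipartite graph with a map $\pi_{vv'}:[q]\to[q]$ on each edge $(v,v')$. A labeling $\alpha$ of the vertices by $[q]$ satisfies this edge if $\pi_{vv'}(\alpha_v)=\alpha_{v'}$. The task is to distinguish whether some labeling satisfies all edges or every labeling satisfies at most a fraction $\eta$ of them.*

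The next lemma adapts the verifier for linear equations of Guruswami and Raghavendra [10]. We give a full proof because we need to tolerate the additional term in (3.2), which is linear in the index $i$.

**Lemma 4.2** *Fix an integer $H\ge9$. Given affine functions $r_1,\dots,r_m$ on $\mathbb R^n$ with integer coefficients bounded by a constant depending on $H$, it is NP-hard to distinguish the following cases.*

*(Y) Some $x\in\{-1,0,1\}^n$ with $\sum_jx_j=0$ has $r_i(x)=0$ for at least $(1-2/H)m$ indices.*

*(N) For every $x\in\mathbb R^n$ and $\sigma\in\mathbb R$, at most $6m/H$ indices satisfy $|r_i(x)+\sigma i|\le3$.*

**Proof.** Apply Lemma 4.1 with $\eta=H^{-5}$. For each vertex $v$, introduce variables $x_{v,l}$ for $l\in[q]$ and one dummy variable that appears in no function. Put $\tau=1/(3q^2)$.

We generate a random affine function $r$. Choose a uniformly random edge $(v,v')$, and let $\pi$ be its map. Start with the $q+1$ forms

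$$\sum_{l}x_{v,l}-1,\qquad\quad x_{v',l}-\sum_{l'\in\pi^{-1}(l)}x_{v,l'}\quad(l\in[q]). \tag{4.10}$$

Add each of the $2q$ variables $x_{v,l}$, $x_{v',l}$ to this list of forms independently with probability $1/H$. Multiply the listed forms by independent uniform elements of $[H]$. Let $r$ be their sum multiplied by the integer $(2H+7)/\tau$.

There are only a constant number of random choices per edge. We can therefore list equally likely outcomes $r_1,\dots,r_{m_0}$ in polynomial time. Repeat this list $H$ times, so that $m=Hm_0$ and $r_{i+m_0}=r_i$.

Suppose a labeling satisfies all edges. Let $x$ be its indicator vector, with all dummy variables equal to $-1$. Its coordinates sum to zero, and the forms (4.10) vanish. A nonzero variable is added to the list with probability at most $2/H$. This gives (Y).

Now suppose that every labeling satisfies at most a fraction $H^{-5}$ of the edges, and fix $x\in\mathbb R^n$. We claim that

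$$P\big(|r(x)|\le H+3\big)\le3/H. \tag{4.11}$$

If some listed form has absolute value at least $\tau$, then changing its multiplier changes $r(x)$ by at least $2H+7$. With the other multipliers fixed, at most one value of this multiplier gives $|r(x)|\le H+3$. This case contributes at most $1/H$.

It remains to bound the probability that all listed forms have absolute value below $\tau$. Let $L(v)=\{l:|x_{v,l}|\ge\tau\}$. If $L(v)$ or $L(v')$ has more than $H^2$ elements, the conditional probability is at most $(1-1/H)^{H^2}\le1/H$.

Call an edge *good* if both sets have at most $H^2$ elements and all forms (4.10) have absolute value below $\tau$. On a good edge $\sum_lx_{v,l}>2/3$, so some $l$ satisfies

$$\sum_{l'\in\pi^{-1}(l)}x_{v,l'}>\frac2{3q}.$$

Then $x_{v',l}>2/(3q)-\tau\ge\tau$, and some $l'\in\pi^{-1}(l)$ has $x_{v,l'}>2/(3q^2)>\tau$. Thus $l'\in L(v)$ and $\pi(l')\in L(v')$. Label each vertex independently and uniformly from its set $L(v)$, arbitrarily if the set is empty. Each good edge is satisfied with probability at least $H^{-4}$. Hence at most a fraction $1/H$ of the edges are good. This proves (4.11).

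Finally, fix $\sigma$. If $|\sigma|m_0\le1$, then $|\sigma i|\le H$ for all $i$, and (N) follows from (4.11). If $|\sigma|m_0>1$, consider the $H$ copies of one outcome. The corresponding values $r_i(x)+\sigma i$ form an arithmetic progression whose step exceeds $1$ in absolute value. At most six of them lie in $[-3,3]$, and (N) follows again. ■

### 4.2 Hardness of approximation

**Theorem 4.1** *For every fixed $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish the following cases for a simple instance.*

*(Y) Some integer plan $\mathbf u\in\mathcal U$ has $\Gamma(\mathbf u,\gamma)\ge1-\varepsilon$.*

*(N) Every real plan $\mathbf u\in\mathcal U$ has $\Gamma(\mathbf u,\gamma+1)\le1/2+\varepsilon$.*

**Proof.** Let $H=\lceil6/\varepsilon\rceil$, and apply the construction of Section 3.2 to the functions of Lemma 4.2. This takes polynomial time.

In case (Y) of that lemma, the vector $x$ has $R_i(x)=r_i(x)$ for all $i$, so $f(x)\ge1-2/H$. By (3.8), $\Gamma(\mathbf u(x),\gamma)\ge1-4/H$.

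In case (N), taking $\sigma=4A\sum_jx_j$ shows that $g(x)\le6/H$ for every $x\in\mathbb R^n$. By (3.9), $\Gamma(\mathbf u,\gamma+1)\le1/2+6/H$ for every plan. ■

**Corollary 4.1** *Fix rational numbers $1/2<\beta'\le\beta<1$. Suppose a deterministic algorithm, given $\delta>0$ and a simple instance for which (2.1) is feasible, returns a plan with $\Gamma(\mathbf u,(1+\delta)\gamma)\ge\beta'$ in time polynomial in the size and $1/\delta$. Then P = NP.*

**Proof.** Choose $\varepsilon\in(0,1/4)$ with $1-\varepsilon\ge\beta$ and $1/2+\varepsilon<\beta'$. Run the algorithm for its time bound on an instance of Theorem 4.1, with $\delta=1/(2\gamma)$. If it returns no plan in $\mathcal U$, the instance is in case (N).

Otherwise, round each order down to a multiple of $1/(2T^2)$. This changes $J$ by at most $1/2$. Compute $\Gamma(\cdot,\gamma+1)$ for the rounded plan by Proposition 2.1(i). The value is at least $\beta'$ in case (Y) and less than $\beta'$ in case (N). ■

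The corollary asks nothing of the expected cost. Unless P = NP, it excludes any pseudopolynomial dynamic program for (2.1). It also applies to every deterministic polynomial-time procedure that replaces VaR by CVaR and tunes the parameters of the CVaR constraint.

**Remark 4.1** By Proposition 2.1(ii), the number $1-\varepsilon$ in Theorem 4.1 cannot be replaced by $1$ unless P = NP. The number $1/2$ cannot be lowered within our construction. Indeed, $x=(1,\dots,1)$ has $R_i(x)\le A(n+1)-4An<0$ for all $i<0$. By (3.6), it gives $\Gamma(\mathbf u(x),\gamma)\ge1/2-1/H$.

### 4.3 Distance from convexity

The efficient trajectory in reformulation (3.18) of [22] depends on the plan, and that reformulation has the same feasible plans as the VaR model. The next theorem shows that this region cannot in general be replaced by a convex one, even with a large loss of confidence. It needs no complexity assumption.

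**Theorem 4.2** *For every $\varepsilon\in(0,1/4)$ there are $c>0$ and simple instances, with arbitrarily large horizon $T$ and size polynomial in $T$, with the following property. No set $F$ satisfying*

$$\{\mathbf u\in\mathcal U:\Gamma(\mathbf u,\gamma)\ge1-\varepsilon\}\ \subset\ F\ \subset\ \{\mathbf u\in\mathcal U:\Gamma(\mathbf u,\gamma)\ge\tfrac12+\varepsilon\}$$

*is a union of fewer than $2^{cT^{1/3}}$ convex sets.*

**Proof.** Fix an integer $H>3/\varepsilon$, put $q=2H^2$, and let $\nu$ be a positive integer. Use variables $x_{v,l}$ for $v\in[\nu]$ and $l\in[q]$, together with $\nu$ dummy variables. For each $v$ and each map $\chi:[q]\to[H]$, take the function

$$r_{v,\chi}(x)=4\nu q\sum_{l:\,\chi(l)=1}x_{v,l}.$$

Apply Section 3.2 to these functions, in any order, with $A=4\nu q$. Each of $n$, $m$ and $A$ is a constant multiple of $\nu$, so $T=\Theta(\nu^3)$.

For $\alpha\in[q]^\nu$, let $x^\alpha$ be its indicator vector with all dummy variables equal to $-1$. On the convex hull of these vectors the coordinates sum to zero, so $R_i=r_i$ there. We have $f(x^\alpha)=1-1/H$. Thus $\mathbf u(x^\alpha)\in F$ by (3.8).

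Let $C\subset F$ be convex, and suppose that $\mathcal L=\{\alpha:\mathbf u(x^\alpha)\in C\}$ is nonempty. Put $L(v)=\{\alpha_v:\alpha\in\mathcal L\}$. Choose at most $\nu q$ members of $\mathcal L$ that together use every label of every $L(v)$, and let $\bar x$ be the average of their vectors. Then $\bar x_{v,l}\ge1/(\nu q)$ for $l\in L(v)$. Since $\mathbf u(\cdot)$ is affine, $\mathbf u(\bar x)\in C$.

The inequality $|r_{v,\chi}(\bar x)|\le3$ requires that $\chi$ avoid the value $1$ on $L(v)$. If fewer than $\nu/H$ of the sets $L(v)$ had at most $H^2$ elements, we would have

$$g(\bar x)\le\frac1H+\Big(1-\frac1H\Big)^{H^2}\le\frac2H.$$

Then (3.8) would give $\Gamma(\mathbf u(\bar x),\gamma)\le1/2+3/H<1/2+\varepsilon$, contradicting $C\subset F$.

Hence at least $\nu/H$ of the sets $L(v)$ have at most $q/2$ elements, and

$$|\mathcal L|\le\prod_v|L(v)|\le2^{-\nu/H}q^\nu.$$

Covering all $q^\nu$ plans $\mathbf u(x^\alpha)$ therefore takes at least $2^{\nu/H}$ convex subsets of $F$. ■

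## 5 Sample average approximation with a relaxed budget

In Theorem 4.1 the ratio of the two budgets tends to one. We now show that, against randomized algorithms, this is unavoidable. The method combines enumeration over a small sample with a margin bound. It follows an idea that Ben-David, Eiron and Simon [3] use for Euclidean balls containing many points, and we include it only to delimit the lower bound.

Let $\varepsilon>0$ and $0<\delta\le1$. Draw $N=\lceil(256/(\varepsilon\delta))^2\rceil$ independent demand paths $\xi^1,\dots,\xi^N$. For every $G\subset[N]$ with $|G|\ge(\beta-\varepsilon/2)N$, solve the linear program

$$\min_{\mathbf u\in\mathcal U}\ E[J(\mathbf u,\xi)]\qquad\text{s.t.}\quad J(\mathbf u,\xi^i)\le\gamma\quad(i\in G). \tag{5.12}$$

Return the best solution found, denoted by $\hat{\mathbf u}$. For a simple instance, the running time is $2^N$ times a polynomial in $N$ and the size.

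**Proposition 5.1** *Suppose that $\beta-\varepsilon\ge1/2$ and that (2.1) is feasible for a simple instance. With probability at least $3/4$, the expected cost of $\hat{\mathbf u}$ is at most the optimal value of (2.1), and $\Gamma(\hat{\mathbf u},(1+\delta)\gamma)\ge\beta-\varepsilon$.*

**Proof.** The feasible region is a finite union of polytopes, so an optimal plan $\mathbf u^*$ exists. By Chebyshev's inequality, with probability at least $7/8$ it meets the budget on at least $(\beta-\varepsilon/2)N$ sampled paths. On this event it is feasible for one of the programs (5.12), which gives the claim on expected cost. Moreover, $\mathbf u^*$ and $\hat{\mathbf u}$ each meet the budget on more than half of the paths, and hence on a common path. Therefore $\hat{\mathbf u}$ belongs to

$$\mathcal V:=\{\mathbf u\in\mathcal U:\|U-U^*\|_1\le2\gamma\}.$$

Let $\theta$ equal $1$ on $(-\infty,\gamma]$, equal $0$ on $[(1+\delta)\gamma,\infty)$, and be linear in between. Put

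$$Z=\sup_{\mathbf u\in\mathcal V}\Big(\frac1N\sum_{i=1}^N\theta(J(\mathbf u,\xi^i))-E[\theta(J(\mathbf u,\xi))]\Big).$$

Define $\Phi:\mathbb R^T\to L^2(\mathbb R)^T$ by $\Phi(z)_t=\mathbf 1_{(-\infty,z_t]}-\mathbf 1_{(-\infty,U_t^*]}$. Then $J=\|\Phi(U)-\Phi(D)\|^2$, and $\|\Phi(U)\|^2\le2\gamma$ on $\mathcal V$. Let $G_0=\{i:\|\Phi(D^i)\|^2\le4\gamma\}$. A path outside $G_0$ has $J>2\gamma$, and so $\theta(J)=0$, for every plan in $\mathcal V$.

Let $\sigma_i$ be independent uniform signs. We apply symmetrization and then the contraction inequality [21, Lemmas 26.2 and 26.9], the latter to the $1/(\delta\gamma)$-Lipschitz functions $z\mapsto\theta(z+\|\Phi(D^i)\|^2)$. Together with the Cauchy–Schwarz inequality, this gives

$$\begin{aligned}
E[Z]&\le\frac2{\delta\gamma N}\,E\Big[\sup_{\mathbf u\in\mathcal V}\sum_{i\in G_0}\sigma_i\big(\|\Phi(U)\|^2-2\langle\Phi(U),\Phi(D^i)\rangle\big)\Big]\\
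&\le\frac2{\delta\gamma N}\Big(2\gamma\sqrt N+2\sqrt{2\gamma}\sqrt{4\gamma N}\Big)\le\frac{16}{\delta\sqrt N}\le\frac\varepsilon{16}.
\end{aligned}$$

Changing one sampled path changes $Z$ by at most $1/N$. McDiarmid's inequality therefore gives $P(Z>\varepsilon/2)\le\exp(-2N(7\varepsilon/16)^2)\le1/8$. With probability at least $3/4$ both favorable events occur, and then

$$\Gamma(\hat{\mathbf u},(1+\delta)\gamma)\ \ge\ E_\xi[\theta(J(\hat{\mathbf u},\xi))]\ \ge\ \beta-\frac\varepsilon2-Z\ \ge\ \beta-\varepsilon.\qquad ■$$

## 6 Conclusion

For one capacitated product with linear costs and independent, nonstationary two-point demands, a VaR constraint on a plan fixed in advance is NP-hard to approximate between any two fixed confidence levels in $(1/2,1)$. Its feasible region can also require $2^{\Omega(T^{1/3})}$ convex pieces at the same tolerance. On the same instances, the risk-neutral problem, the worst-case problem and the adaptive problem with integer orders are all solvable in polynomial time. Relaxing the budget by a factor $1+\delta$, with a small loss of confidence, gives a randomized approximation scheme. A deterministic scheme polynomial in $1/\delta$ would imply P = NP.

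We have not determined whether confidence close to $1/2$ can always be reached efficiently, at the exact budget, when confidence close to $1$ is attainable. Our construction also uses the order capacity and demand distributions that change over time. The uncapacitated case and the case of identically distributed demands remain open.
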